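# Latent coordinates can hide the drift from differentiable resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what can be learnt from the log-likelihood estimate of a bootstrap particle filter when the resampling is differentiable and the latent coordinates are learnt too. We consider models of dimension $d\ge2$ with additive, non-degenerate Gaussian process noise, and continuous resamplers that almost surely return new points. These include diffusion, entropic optimal transport, and Gumbel-Softmax resampling. For any two continuous drifts with dense range, we construct smooth changes of coordinates under which the filter of the first model converges to the filter of the second, although the first model's likelihood is unchanged. Hence, under an integrability condition, the training objective maximised over coordinates does not depend on the drift.

For diffusion resampling with $K$ Euler–Maruyama steps over time $T$, we also locate the threshold. Suppose that the drifts are bounded and Lipschitz with the same range, likelihood ratios are bounded, $T$ and the sample size are large, and $T^2/K$ is small. Then coordinates of distortion $\Lambda$ are harmless if $K\gg T\Lambda^2$, and can disguise one drift as the other if $K\ll T\Lambda^2$, uniformly in the length of the data.

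## 1. Introduction

Consider a state-space model (SSM) on $\mathbb R^d$,
$$
Z_0=v_0+\zeta_0,\qquad Z_j=f(Z_{j-1})+\zeta_j,\qquad Y_j\sim g(\cdot\mid Z_j), \tag{1}
$$
observed at times $j=0,\dots,J$. The $\zeta_j\sim\mathrm N(0,Q)$ are independent, $Q$ is positive definite, and the density $g(y\mid z)$ is positive and continuous in $z$. We call $f$ the *drift*, and write $L(f)$ for the likelihood.

A particle filter provides an estimate $\widehat L$, and the model is commonly trained by maximising $\mathbb E\log\widehat L$ (Maddison et al., 2017; Le et al., 2018; Naesseth et al., 2018). If the resampling is unbiased and the data have density $p_*$, then Jensen's inequality gives
$$
\mathbb E\bigl[\log p_*(Y)-\log\widehat L\bigr]\ \ge\ \mathrm{KL}\bigl(p_*\,\Vert\,L(f)\bigr). \tag{2}
$$
A nearly optimal objective therefore certifies a nearly correct model.

Classical resampling has no useful pathwise derivative. One line of work replaces its discrete choices by convex combinations of the particles (Malik and Pitt, 2011; Jang et al., 2017; Corenflos et al., 2021; Cumlin and Chatterjee, 2026). Andersson and Zhao (2026) instead simulate a reverse diffusion with an ensemble score. They bound the error of one resampling step for a fixed target, in continuous time and under log-concavity and score assumptions. They then use the method to learn neural dynamics jointly with a decoder, and observe that the latent state of such a model is determined only up to an invertible transformation.

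This last freedom is the subject of our paper. It is invisible to the exact likelihood and to multinomial resampling. A differentiable resampler, however, operates in whichever coordinates the model has learnt. We ask how far its consistency can be extended to cover this choice. We make three contributions.

- We show that it cannot be extended to all coordinates. Let $d\ge2$, and take any continuous resampler that almost surely returns new points. In suitable coordinates, a continuous drift with dense range imitates any other continuous drift (Theorem 1). Under an integrability condition, all drifts with dense range therefore have the same best objective (Corollary 1).
- We prove that the discretised diffusion resampler, with a long horizon and a small step $\Delta$, is within $O(\sqrt\Delta)$ of multinomial resampling in probability. This holds in whitened coordinates, uniformly over non-degenerate weighted samples, and needs no log-concavity (Proposition 1).
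- We determine the order of the number of steps needed for a class of coordinates. For bounded Lipschitz drifts and bounded likelihood ratios, in the regime of Proposition 1 and with many particles, the threshold for distortion $\Lambda$ is $K\asymp T\Lambda^2$ (Theorem 2). Below it, adding particles does not help.

## 2. Resampling in learnt coordinates

### 2.1. The filter

All diffeomorphisms in this paper are $C^\infty$ maps of $\mathbb R^d$ onto itself. Given a diffeomorphism $\Phi$, we can write model (1) in terms of the state $\Phi(Z_j)$. Its transition becomes $u\mapsto\Phi(f(\Phi^{-1}(u))+\zeta)$, and its observation density becomes $g(y\mid\Phi^{-1}(u))$. Its likelihood is still $L(f)$.

A *resampler* is a measurable map $R(x,w,\xi)\in(\mathbb R^d)^N$ of particles $x=(x_1,\dots,x_N)$, positive normalised weights $w$, and auxiliary noise $\xi$. We run the bootstrap filter on the transformed model, resampling at every step. Expressed in the original coordinates, it starts from $Z_{0,i}=v_0+\zeta_{0,i}$ and iterates
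$$
\begin{aligned}
w_{j,i}&\propto g(y_j\mid Z_{j,i}),\\
U_j&=R\bigl((\Phi(Z_{j,i}))_{i=1}^N,\,w_j,\,\xi_j\bigr),\\
Z_{j+1,i}&=f\bigl(\Phi^{-1}(U_{j,i})\bigr)+\zeta_{j+1,i}.
\end{aligned}\tag{3}
$$
The random numbers $\zeta_{j,i}$ and $\xi_j$ are independent of each other and of the data. We call this the filter $(f,\Phi)$, and define
$$
\widehat L(f,\Phi)=\prod_{j=0}^J\frac1N\sum_{i=1}^N g(y_j\mid Z_{j,i}),\qquad \ell(f,\Phi)=\mathbb E\log\widehat L(f,\Phi).
$$
The objective $\ell$ averages over both the data and the random numbers. For multinomial resampling, $\Phi$ cancels in (3).

### 2.2. Diffusion and other resamplers

We use the Gaussian-reference algorithm of Andersson and Zhao (2026), with their choice of diffusion coefficient. Let $\mu$ and $\Sigma$ be the weighted mean and covariance of the particles, and put $\tilde x_i=\Sigma^{-1/2}(x_i-\mu)$. The ensemble score is
$$
s_t(u)=\nabla\log\sum_{i=1}^N w_i\,\mathrm N\bigl(u;\,e^{-t}\tilde x_i,\,(1-e^{-2t})I_d\bigr).
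$$
With $\Delta=T/K$, each re-sample is an independent copy of $\mu+\Sigma^{1/2}\widetilde U_K$, where
$$
\widetilde U_{k+1}=\widetilde U_k+\Delta\bigl[\widetilde U_k+2s_{T-k\Delta}(\widetilde U_k)\bigr]+\sqrt{2\Delta}\,\xi^{(k)}, \tag{4}
$$
and $\widetilde U_0,\xi^{(0)},\dots,\xi^{(K-1)}$ are independent standard Gaussians.

Our first result uses only two properties of this algorithm.

**Assumption 1 (Resampler conditions).**

(a) There is an open set $\mathcal X\subset(\mathbb R^d)^N$ with Lebesgue-null complement such that, for every $\xi$, the map $(x,w)\mapsto R(x,w,\xi)$ is continuous at all $x\in\mathcal X$ and all positive $w$.

(b) For every positive $w$ and Lebesgue-almost every $x$, almost surely none of the re-samples belongs to $\{x_1,\dots,x_N\}$.

Diffusion resampling satisfies Assumption 1 for all $N>d$, $T>0$ and $K\ge1$. For (a), take $\mathcal X$ to be the configurations that span $\mathbb R^d$ affinely. For (b), note that the last step adds non-degenerate Gaussian noise.

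For $N\ge2$, the assumption also holds for Gumbel-Softmax resampling and for entropic optimal transport (OT) with quadratic cost. In both cases $R_i$ is a convex combination of the particles with positive coefficients. These coefficients are continuous in $(x,w)$ and real analytic in $x$, for OT by the implicit function theorem. The analytic function $R_i-x_k$ is non-zero when $x_k$ has the strictly largest first coordinate, so its zero set is null.

Some creation of new points is unavoidable. If a continuous resampler always returned input particles, then $w\mapsto R_i$ would map a connected set into a finite one, and would ignore the weights.

### 2.3. Imitating another drift

**Theorem 1.** *Let $d\ge2$, fix $N$, $J$ and the law of the data, and let $R$ satisfy Assumption 1. Let $f$ and $h$ be continuous drifts with $h(\mathbb R^d)\subset\overline{f(\mathbb R^d)}$. Then there are diffeomorphisms $\Phi_n$, each equal to the identity outside a compact set, with the following property. When driven by the same data and random numbers, every particle $Z_{j,i}$ of the filter $(f,\Phi_n)$ converges in probability to the corresponding particle of the filter $(h,\mathrm{id})$. In particular,*
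$$
\log\widehat L(f,\Phi_n)\to\log\widehat L(h,\mathrm{id})\quad\text{in probability}.
$$

*Proof.* See Appendix B. ∎

The mechanism is visible in (3). The filter applies $\Phi$ only to particles drawn from the transition, and applies $\Phi^{-1}$ only to re-samples. A diffeomorphism can move most of the former very little while squeezing them into a set that the latter miss. Off that set, $\Phi^{-1}$ is almost unconstrained, and we choose it so that $f\circ\Phi^{-1}\approx h$.

**Corollary 1.** *Let $d\ge2$, let $R$ satisfy Assumption 1, and suppose that $\mathbb E\sup_z|\log g(Y_j\mid z)|<\infty$ for each $j$. Then $\sup_\Phi\ell(f,\Phi)$, taken over all diffeomorphisms, has the same value for every continuous $f$ with dense range.*

*Proof.* See Appendix B. ∎

The integrability condition holds, for example, with Gaussian observations, a bounded decoder, and square-integrable data. Corollary 1 says more than that (2) can fail. At every fixed $N$, $T$ and $K$, the objective maximised over coordinates does not distinguish between any of these drifts.

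## 3. Threshold analysis

The maps in Theorem 1 may be very irregular. We now ask how much irregularity is needed to exploit the resampler (4). Define the *distortion* of a diffeomorphism by
$$
\Lambda(\Phi)=\operatorname{Lip}(\Phi^{-1})\,\sup_z\frac{|\Phi(z)|}{1+|z|}.
$$
It measures the steepness of the decoding map relative to the size of the learnt coordinates. It is unchanged by rescaling $\Phi$, and $\Lambda(\mathrm{id})=1$.

We first need the accuracy of (4) for arbitrary inputs.

**Proposition 1.** *For each $\eta\in(0,1)$ there is $A=A(\eta,d)$ such that the following holds whenever $T\ge A$ and $T\Delta\le1/A$. For every $N$ and every weighted sample with $\Sigma$ invertible, a re-sample $U$ from (4) can be coupled with an index $I\sim\mathrm{Categorical}(w)$ so that*
$$
\mathbb P\bigl(|\Sigma^{-1/2}(U-x_I)|>A\sqrt\Delta\bigr)\le\eta .
$$

*Proof.* See Appendix C. ∎

**Assumption 2 (Model conditions).** The dimension is $d\ge2$. The drifts $f$ and $h$ are bounded and Lipschitz, and $h(\mathbb R^d)\subset\overline{f(\mathbb R^d)}$. There is a constant $\kappa$ such that $g(y\mid z)\le\kappa\,g(y\mid z')$ for all $y,z,z'$.

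**Theorem 2.** *Let Assumption 2 hold, and let $R$ be the diffusion resampler (4). For each $\varepsilon>0$ there is $C_\varepsilon>d$, depending only on $\varepsilon,d,Q,v_0,f,h,\kappa$, such that the following statements hold whenever*
$$
N\ge C_\varepsilon,\qquad T\ge C_\varepsilon,\qquad T\Delta\le1/C_\varepsilon .
$$

*(i) Every $\Phi$ with $\Lambda(\Phi)\sqrt\Delta\le1/C_\varepsilon$ satisfies, for all $J$ and all $y_{0:J}$,*
$$
\frac1{J+1}\,\mathbb E\bigl|\log\widehat L(f,\Phi)-\log L(f)\bigr|\le\varepsilon .
$$

*(ii) There is a $\Phi$ with $\Lambda(\Phi)\sqrt\Delta\le C_\varepsilon$ that satisfies, for all $J$ and all $y_{0:J}$,*
$$
\frac1{J+1}\,\mathbb E\bigl|\log\widehat L(f,\Phi)-\log L(h)\bigr|\le\varepsilon .
$$
*This $\Phi$ depends on $(N,T,K)$ only through $\Delta$.*

*Proof.* See Appendix E. ∎

In (ii), the filter for $f$ accurately estimates the *exact* likelihood of a different model. A single change of coordinates achieves this for all large sample sizes and all data sets.

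To state the consequence for learning, let the data follow model (1) with drift $h$. Define the best excess loss of $f$, and its actual error, by
$$
\mathcal E_\Lambda=\inf_{\Lambda(\Phi)\le\Lambda}\frac{\mathbb E[\log L(h)-\log\widehat L(f,\Phi)]}{J+1},\qquad
\mathcal D=\frac{\mathrm{KL}(L(h)\Vert L(f))}{J+1}.
$$

**Corollary 2.** *Under Assumption 2 and with the resampler (4), let $N\to\infty$, $T\to\infty$ and $T^2/K\to0$, and let $\Lambda\ge1$ vary with them. Then $\mathcal E_\Lambda\ge0$ and, uniformly in $J$,*
$$
\mathcal E_\Lambda-\mathcal D\to0\quad\text{if }\frac K{T\Lambda^2}\to\infty,
\qquad\qquad
\mathcal E_\Lambda\to0\quad\text{if }\frac K{T\Lambda^2}\to0 .
$$

*Proof.* See Appendix E. ∎

Above the threshold, the excess loss measures the error of the model. Below it, the wrong drift attains the smallest possible loss in the limit.

**Remark 1.** Inequality (2) can be restored by changing the filter. Let $p$ be the density of $\mathrm N(0,Q)$, and put $V_{j,k}=f(\Phi^{-1}(U_{j,k}))$. As in the marginal particle filter (Klaas et al., 2005; Lai et al., 2022), multiply the weight of a new particle at $z$ by
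$$
\frac{\sum_k w_{j,k}\,p(z-f(Z_{j,k}))}{N^{-1}\sum_k p(z-V_{j,k})}.
$$
Given the re-samples, the denominator is the average density of the new particles. The likelihood estimate is therefore unbiased for every $R$ and $\Phi$. This correction requires the transition density and $O(N^2)$ operations.

## 4. Examples

**Linear Gaussian SSM.** Take $d\ge2$ and the drift $\theta z$. By Theorem 1, the filter with $\theta=-0.5$, in suitable coordinates, reproduces the filter with $\theta=0.5$ to any accuracy and with arbitrarily high probability.

**Pendulum.** Andersson and Zhao (2026) learn, from images, a drift of the form
$$
f_\alpha(z)=\bigl(z_1+\Delta_0z_2,\ z_2-\alpha\Delta_0\sin z_1\bigr),
$$
where $\Delta_0$ is the time step and $\alpha$ is gravity divided by length. This is a bounded continuous perturbation of an invertible linear map, so it is onto by Brouwer's theorem. Consider the version (1) of this model, with a bounded decoder, Gaussian observation noise, and square-integrable data. By Corollary 1, the best objective over coordinates is the same for every real $\alpha$, including zero and negative gravity.

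**Saturating dynamics.** Theorem 2 applies to $h=\tanh$ and $f=-\tanh$, acting componentwise in dimension $d\ge2$. The observations may be, for instance, binary pixels whose probabilities are bounded away from zero and one.

## 5. Related work

The closest guarantees are those of Corenflos et al. (2021) and Andersson and Zhao (2026), which concern a fixed model or target in fixed coordinates. It is known that relaxed resampling gives up the variational bound (see, e.g., Cumlin and Chatterjee, 2026). Ścibior and Wood (2021) point out that it can place particles outside the support of the prior. Our results show that the resulting error can cancel the entire effect of the drift, with no learnt proposal and no change to the law of the model. They also give the distortion at which this starts for diffusion resampling.

Learnt maps can pass information through small-scale structure (Chu et al., 2017), and invertible networks can have very steep inverses (Behrmann et al., 2021). Our construction exploits both effects. Lemma 1 below is a standard form of the disc theorem (Palais, 1960). Rearranging small cubes is likewise an established device in the approximation and construction of maps (Brenier and Gangbo, 2003; Goldstein and Hajłasz, 2017).

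The first half of the proof of Proposition 1 follows the Girsanov analysis of Chen et al. (2023), with a martingale identity in the spirit of Benton et al. (2024). We add a local score estimate to handle the final steps of a uniform grid. Lemma 4 uses the telescoping argument of Del Moral and Guionnet (2001), together with a Gaussian Harnack inequality of the type introduced by Wang (1997).

## 6. Conclusion

We have shown that, for a broad class of differentiable resamplers, accuracy in fixed coordinates gives no guarantee for learning over all coordinates. For diffusion resampling under Assumption 2, the guarantee returns when the number of steps is large compared with $T\Lambda^2$, and this order cannot be reduced.

**Limitations and future work.** Our results concern the values of the objective. We do not claim that gradient descent finds these coordinates, and we report no experiments. Simulating the learnt model without the filter, as Andersson and Zhao do for evaluation, would reveal its actual law. We do not cover $d=1$, degenerate noise, adaptive resampling, or resamplers that copy particles with positive probability. The constant $C_\varepsilon$ is not explicit.

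## Appendix A. Construction of the coordinates

A *cube* is closed, axis-parallel, and has non-empty interior.

**Lemma 1.** *Let $d\ge2$. Let $B_1,\dots,B_m$ be pairwise disjoint cubes, and let $B'_1,\dots,B'_m$ be pairwise disjoint cubes. There is a diffeomorphism, equal to the identity outside a compact set, that maps each $B_k$ onto $B'_k$ by a positive scaling and a translation.*

*Proof.* Let $c_k$ and $c'_k$ be the centres. The set of $m$-tuples of distinct points is the complement of finitely many subspaces of codimension $d\ge2$, so it is connected. Choose smooth paths $c_k(t)$ from $c_k$ to $c'_k$ that remain distinct at each time.

Take smooth cut-offs $\psi_k$ with disjoint compact supports and $\psi_k=1$ on $B_k$. The flows of $-(x-c_k)\psi_k(x)$ shrink all the $B_k$ about their centres to a common side length, as small as we wish. Do the same for the $B'_k$.

Let $\psi$ equal one near the origin, with support small compared with the least distance between the paths. The flow of $\sum_k\dot c_k(t)\psi(x-c_k(t))$ translates the small cubes from $c_k$ to $c'_k$. Compose the first shrinking, this flow, and the inverse of the second shrinking. ∎

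Fix $B=[-n,n]^d$. Let $\lambda$ be the finite product measure on tuples $(j,z,y,\xi)$ formed from counting measure on $\{0,\dots,J-1\}$, Lebesgue measure on $B^N$, and the laws of the data and the resampling noise. Given such a tuple and a map $\Phi$, put
$$
w_i\propto g(y_j\mid z_i),\qquad u=R\bigl((\Phi(z_i))_i,w,\xi\bigr).
$$

**Lemma 2.** *Under the hypotheses of Theorem 1, for every $\varepsilon>0$ there is a diffeomorphism $\Phi$, equal to the identity outside a compact set, such that outside a set of $\lambda$-measure at most $\varepsilon$,*
$$
|\Phi(z_i)-z_i|\le\varepsilon\quad\text{and}\quad|f(\Phi^{-1}(u_i))-h(u_i)|\le\varepsilon\qquad\text{for all }i. \tag{5}
$$

*Proof.* **Step 1: the inputs.** Divide $B$ into congruent cells $F_k$ with centres $c_k$ and side $s$. Choose $s$ so small that each cell has diameter at most $\varepsilon$, and $f$ varies by at most $\varepsilon/4$ on it. Let $C_k\subset\operatorname{int}F_k$ be concentric cubes, which we call cores. Call $z$ *regular* if its $N$ points lie in $N$ different cores. Taking $s$ small and then the cores large, we make the $\lambda$-measure of irregular tuples at most $\varepsilon/3$.

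Draw independent points $a_k$, uniformly from the cubes with centre $c_k$ and side $s/2$. For $0<\rho<1/4$, define
$$
\Phi(z)=a_k+\rho(z-c_k),\qquad z\in C_k .
$$
The images $C'_k=\Phi(C_k)$ lie in $\operatorname{int}F_k$, so they are disjoint, and the first inequality in (5) holds for regular $z$. For such $z$, the re-samples $u$ are already determined.

**Step 2: the re-samples miss the images.** Fix $(j,z,y)$ with $z$ regular. This also fixes $w$. We bound the probability, over $a$ and $\xi$, that some $u_i$ lies in some $C'_k$.

If $C_k$ contains no point of $z$, then $a_k$ is independent of $u$. Hence $\mathbb P(u_i\in C'_k)\le(2\rho)^d$.

If $C_k$ contains $z_l$, then $u_i\in C'_k$ implies $|u_i-\Phi(z_l)|_\infty\le\rho s$. The vector $(\Phi(z_l))_l$ has a density on $B^N$ bounded by $(2/s)^{dN}$. The total probability of these cases is therefore at most
$$
(2/s)^{dN}\int_{B^N}\mathbb P\Bigl(\min_{i,l}|R_i(x,w,\xi)-x_l|_\infty\le\rho s\Bigr)\,\mathrm dx .
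$$
This tends to zero with $\rho$, by Assumption 1(b) and dominated convergence.

Now integrate over $(j,z,y)$, again using dominated convergence. We can then fix $\rho$ and a realisation of $a$ such that the regular tuples with some $u_i\in\bigcup_kC'_k$ have measure at most $\varepsilon/3$.

**Step 3: the inverse.** Restrict $\lambda$ to regular tuples, and let $\nu$ be the sum over $i$ of its images under $u_i$. Put $O=\mathbb R^d\setminus\bigcup_kC'_k$. There are finitely many disjoint cubes $D_l\subset O$, on each of which $h$ varies by at most $\varepsilon/4$, such that $\nu(O\setminus\bigcup_lD_l)\le\varepsilon/3$. To obtain them, take a compact subset of $O$ of nearly full measure, cover it by the cells of a fine grid whose hyperplanes are $\nu$-null, and shrink these cells slightly.

Let $b_l$ be the centre of $D_l$. By the range condition, there is a point at which $|f-h(b_l)|<\varepsilon/4$. If it lies in a core, move it out of that core within the interior of the same cell. This shows that the open set
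$$
\{z:|f(z)-h(b_l)|<\varepsilon/2\}\setminus\bigcup_kC_k
$$
is non-empty. Choose pairwise disjoint cubes $D'_l$ inside these sets.

Lemma 1 gives a diffeomorphism that agrees with Step 1 on the cores and maps each $D'_l$ onto $D_l$. For $u\in D_l$, it satisfies $|f(\Phi^{-1}(u))-h(u)|\le3\varepsilon/4$. The three exceptional sets have total measure at most $\varepsilon$. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

Let $\Phi_n$ be given by Lemma 2 with $B=[-n,n]^d$ and $\varepsilon=1/n$. Write $Z_j^n$ and $U_j^n$ for the particles and re-samples of the filter $(f,\Phi_n)$. Write $Z_j$ and $U_j$ for those of the filter $(h,\mathrm{id})$.

Given the data and the earlier random numbers, $Z_j^n$ has a density bounded by $\|p\|_\infty^N$, where $p$ is the density of $\mathrm N(0,Q)$. The noise $\xi_j$ is independent of all these variables. Hence
$$
\mathbb P\bigl(Z_j^n\in B^N\text{ and (5) fails at step }j\bigr)\le\|p\|_\infty^N/n . \tag{6}
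$$

We use induction on $j$, starting from $Z_0^n=Z_0$. Suppose that $Z_j^n\to Z_j$ in probability. Then $\mathbb P(Z_j^n\in B^N)\to1$, so by (6), the inequalities (5) hold at step $j$ with probability tending to one.

It follows that $\Phi_n(Z_{j,i}^n)\to Z_{j,i}$. The weights converge too, because $g$ is positive and continuous. Since $Z_j$ has a density, it belongs to $\mathcal X$ almost surely. Assumption 1(a), applied along almost surely convergent subsequences, gives $U_j^n\to U_j$ in probability.

The second inequality in (5) and the continuity of $h$ now give $f(\Phi_n^{-1}(U^n_{j,i}))\to h(U_{j,i})$. Thus $Z_{j+1}^n\to Z_{j+1}$. The convergence of $\log\widehat L$ follows from the continuity of $g$. This proves Theorem 1.

For Corollary 1, let $f$ and $h$ have dense range, and fix a diffeomorphism $\Psi$. The resampler
$$
R^\Psi_i(x,w,\xi)=\Psi^{-1}\bigl(R_i((\Psi(x_l))_l,w,\xi)\bigr)
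$$
also satisfies Assumption 1, since diffeomorphisms preserve null sets. The filter $(f,\Phi)$ with resampler $R^\Psi$ is the filter $(f,\Psi\circ\Phi)$ with resampler $R$. Theorem 1, applied to $R^\Psi$, therefore gives
$$
\log\widehat L(f,\Psi\circ\Phi_n)\to\log\widehat L(h,\Psi)\quad\text{in probability}.
$$
All these variables are dominated by $\sum_j\sup_z|\log g(Y_j\mid z)|$, so their expectations converge. Hence $\sup_\Phi\ell(f,\Phi)\ge\ell(h,\Psi)$. Take the supremum over $\Psi$, and then exchange $f$ and $h$. ∎

## Appendix C. Proof of Proposition 1

**Lemma 3.** *Let $X$ have any law $\nu$ on $\mathbb R^d$, and let $q$ be the density of $\nu*\mathrm N(0,\sigma^2I_d)$. For each $a>0$,*
$$
\mathbb E\sup_{|u-X|\le a\sigma}\sigma|\nabla\log q(u)|\le C(a,d).
$$

*Proof.* By scaling, take $\sigma=1$. Partition $\mathbb R^d$ into half-open unit cells $F_k$ indexed by $k\in\mathbb Z^d$. If $X\in F_k$ and $|u-X|\le a$, then
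$$
q(u)\ge c\,\nu(F_k),\qquad|\nabla q(u)|\le C\sum_le^{-|k-l|}\nu(F_l),
$$
with constants depending only on $a$ and $d$. The second bound uses $te^{-t^2/2}\le Ce^{-t}$. In the expectation, the probability $\nu(F_k)$ cancels the denominator. What remains is at most $(C/c)\sum_l\nu(F_l)\sum_ke^{-|k-l|}$, which is a constant. ∎

We work in whitened coordinates. Let $X_0=\tilde x_I$, which has mean zero and covariance $I_d$. Let $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$, and let $p_t$ be the law of $X_t$, whose score is $s_t$. Assume that $T\ge1$ and $T\Delta\le1/2$, and fix an integer $1\le M<K$.

**Step 1: all but the last $M$ steps.** Put $S_t=s_t(X_t)$ and $\mathcal I(t)=\mathbb E|S_t|^2$. By Jensen's inequality,
$$
\mathcal I(t)\le\frac d{1-e^{-2t}}\le d\Bigl(1+\frac1{2t}\Bigr).
$$
For $t<t'$, integration by parts in the Gaussian transition gives
$$
\mathbb E[S_t\mid X_{t'}]=e^{-(t'-t)}S_{t'} .
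$$
In particular, $e^{-2t}\mathcal I(t)$ is non-increasing.

Write $\mathcal I_m=\mathcal I(m\Delta)$. For $m\ge2$, $t'=m\Delta$ and $t\in[t'-\Delta,t']$, we obtain
$$
\mathbb E|S_t-S_{t'}|^2=\mathcal I(t)-(2e^{-(t'-t)}-1)\mathcal I_m\le e^{2\Delta}\mathcal I_{m-1}-(1-2\Delta)\mathcal I_m .
$$
We also have $\mathbb E|X_t-X_{t'}|^2\le2d\Delta$.

The reversal of $X$ has drift $u+2s_t(u)$, and (4) is its Euler scheme. Since $X_0$ has finite support, this drift is globally Lipschitz in $u$, uniformly for $t\in[M\Delta,T]$. Girsanov's theorem and data processing give
$$
\mathrm{KL}\bigl(p_{M\Delta}\Vert\operatorname{Law}(\widetilde U_{K-M})\bigr)
\le\mathrm{KL}\bigl(p_T\Vert\mathrm N(0,I_d)\bigr)
+\frac14\sum_{m=M+1}^K\int_{(m-1)\Delta}^{m\Delta}\mathbb E\bigl|X_t-X_{m\Delta}+2(S_t-S_{m\Delta})\bigr|^2\,\mathrm dt .
$$
By convexity, the first term is at most $-\frac d2\log(1-e^{-2T})\le de^{-2T}$. After telescoping, the second is at most a universal constant times
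$$
dT\Delta+\Delta\mathcal I_M+\Delta^2\sum_{m=M}^K\mathcal I_m
\le Cd\Bigl(\frac1M+T\Delta+\Delta(1+\log K)\Bigr).
$$
Moreover, $\Delta(1+\log K)\le T\Delta+\sqrt\Delta$. The divergence is therefore at most $Cd\,(e^{-2T}+M^{-1}+\sqrt{T\Delta})$.

Fix $M=M(\eta,d)$ large, and then take $T$ large and $T\Delta$ small. By Pinsker's inequality, there is a coupling under which $\widetilde U_{K-M}=X_{M\Delta}$ with probability at least $1-\eta/2$. We take the remaining Gaussian increments in (4) independent of this coupling.

**Step 2: the last $M$ steps.** On the coupling event,
$$
|\widetilde U_{K-M}-X_0|\le M\Delta|X_0|+\sqrt{2M\Delta}\,|\xi|
$$
for a standard Gaussian $\xi$. As $\mathbb E|X_0|^2=d$, there is $a=a(\eta,d)$ such that, outside a further event of probability $\eta/4$, we have
$$
|X_0|\le a,\qquad|\widetilde U_k-X_0|\le a\sqrt\Delta \tag{7}
$$
for $k=K-M$.

Suppose that (7) holds for some $k\in\{K-M,\dots,K-1\}$. Put $t=T-k\Delta\in[\Delta,M\Delta]$ and $\sigma^2=1-e^{-2t}\ge\Delta$. Then
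$$
|\widetilde U_k-e^{-t}X_0|\le(M+1)a\sigma .
$$
Apply Lemma 3 to the law of $e^{-t}X_0$. On the event (7), it gives $\Delta|s_t(\widetilde U_k)|\le\sqrt\Delta\,W$, where $W\ge0$ has expectation bounded in terms of $M,a,d$. By (4),
$$
|\widetilde U_{k+1}-X_0|\le\sqrt\Delta\,\bigl(3a+2W+\sqrt2\,|\xi^{(k)}|\bigr).
$$
By Markov's inequality, (7) holds at $k+1$ with a larger constant $a$, outside a further event of probability $\eta/(4M)$. After $M$ repetitions, the constant still depends only on $\eta$ and $d$, and the total exceptional probability is at most $\eta$. ∎

## Appendix D. Stability of the likelihood estimate

From now on, $C$ and $c$ denote positive constants depending only on $d,Q,v_0,f,h,\kappa$. Let
$$
\beta(\nu,\nu')=\sup\{|\nu(\psi)-\nu'(\psi)|:\ |\psi|\le1,\ \operatorname{Lip}(\psi)\le1\}.
$$
Fix the data. Let $\mathcal F_j$ be generated by the filter up to and including the particles $Z_j$. For diffusion resampling, the variables $f(\Phi^{-1}(U_{j,i}))$ are independent given $\mathcal F_j$, with a common law $\nu_j$.

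**Lemma 4.** *Let Assumption 2 hold. If $\mathbb E\,\beta\bigl(\nu_j,\sum_iw_{j,i}\delta_{h(Z_{j,i})}\bigr)\le\omega$ for all $j<J$, then*
$$
\frac1{J+1}\,\mathbb E\bigl|\log\widehat L(f,\Phi)-\log L(h)\bigr|\le C(\omega+N^{-1/2}).
$$

*Proof.* Let $G_j$ be $g(y_j\mid\cdot)$, rescaled to take values in $[1,\kappa]$. Define
$$
\mathsf M\psi(v)=\mathbb E\psi(v+\zeta),\qquad\mathsf Q_j\psi=G_j\cdot(\mathsf M\psi)\circ h,\qquad\mathsf Q_{k,j}=\mathsf Q_k\cdots\mathsf Q_{j-1},
$$
where $\mathsf Q_{j,j}$ is the identity. Put $H_{k,j}=\mathsf Q_{k,j}1$.

**Forgetting.** Let $\psi$ be bounded above and away from zero, and let $v,v'\in h(\mathbb R^d)$. The Cauchy–Schwarz inequality gives
$$
(\mathsf M\psi(v))^2\le e^{|Q^{-1/2}(v-v')|^2}\,\mathsf M(\psi^2)(v')\le C_0\,\frac{\sup\psi}{\inf\psi}\,(\mathsf M\psi(v'))^2,
$$
where $C_0\ge1$ is finite because $h$ is bounded. The ratios $r_k=\sup H_{k,j}/\inf H_{k,j}$ thus satisfy $r_j=1$ and $r_k\le\kappa(C_0r_{k+1})^{1/2}$. Hence $r_k\le\kappa^2C_0$ for all $k\le j$.

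The operator $\psi\mapsto\mathsf Q_{k,j}\psi/H_{k,j}$ is a product of $j-k$ Markov kernels, with densities
$$
\frac{p(z'-h(z))\,H_{l+1,j}(z')}{\mathsf MH_{l+1,j}(h(z))}\ \ge\ \frac1{\kappa^2C_0}\inf_{|v|\le\|h\|_\infty}p(z'-v),\qquad k\le l<j .
$$
The right-hand side does not depend on $z$ and has positive integral $c$. Consequently, $P_{k,j}=\mathsf Q_{k,j}G_j/H_{k,j}$ has oscillation at most $\kappa(1-c)^{j-k}$.

**Local errors.** Let $\pi_k$ be the exact predictive law under the drift $h$, and let $\pi_k^N=N^{-1}\sum_i\delta_{Z_{k,i}}$. Put $\bar\pi_0=\pi_0$, and
$$
\bar\pi_k=\sum_iw_{k-1,i}\,\mathrm N\bigl(h(Z_{k-1,i}),Q\bigr),\qquad k\ge1 .
$$
If $|\psi|\le1$, then $\mathsf M\psi$ is bounded by one and is $C$-Lipschitz. For any such $\psi$, which may depend on $\mathcal F_{k-1}$, conditional independence and the hypothesis give
$$
\mathbb E|\pi_k^N(\psi)-\bar\pi_k(\psi)|\le N^{-1/2}+C\omega .
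$$

**Telescoping.** Put $b_k=\bar\pi_k(H_{k,j}P_{k,j})/\bar\pi_k(H_{k,j})$. This is an average of $P_{k,j}$, and it is determined by $\mathcal F_{k-1}$. We have $b_0=\pi_j(G_j)$, and $b_{k+1}=\pi_k^N(H_{k,j}P_{k,j})/\pi_k^N(H_{k,j})$ for $k<j$. Therefore
$$
\pi_j^N(G_j)-\pi_j(G_j)=\sum_{k=0}^j\frac{(\pi_k^N-\bar\pi_k)\bigl(H_{k,j}(P_{k,j}-b_k)\bigr)}{\pi_k^N(H_{k,j})}.
$$
The $k$-th term has expected absolute value at most $C(1-c)^{j-k}(\omega+N^{-1/2})$. These bounds are summable, uniformly in $j$. Finally,
$$
\log\widehat L(f,\Phi)-\log L(h)=\sum_{j=0}^J\bigl(\log\pi_j^N(G_j)-\log\pi_j(G_j)\bigr),
$$
and the logarithm is $1$-Lipschitz on $[1,\kappa]$. ∎

## Appendix E. Proof of Theorem 2 and Corollary 2

We fix a step $j$ and drop its index. Write $x_i=\Phi(Z_i)$, and let $\Sigma$ be their weighted covariance. It is almost surely invertible, since $N>d$.

Conditionally on everything drawn before the current process noise, the $Z_i$ are independent Gaussians. They have covariance $Q$ and means bounded by $\max(|v_0|,\|f\|_\infty)$. We also have $1/(\kappa N)\le w_i\le\kappa/N$. Consequently,
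$$
\mathbb E\operatorname{tr}\Sigma\le\mathbb E\sum_iw_i|x_i|^2\le C\sup_z\frac{|\Phi(z)|^2}{(1+|z|)^2}. \tag{8}
$$
Fix a small $\eta>0$. Take $T$ large and $T\Delta$ small enough for Proposition 1 to apply with $A=A(\eta,d)$.

### E.1. Part (i)

For each input sample, the coupling in Proposition 1 gives $|U-x_I|\le A\sqrt{\Delta\operatorname{tr}\Sigma}$ with probability at least $1-\eta$. Hence
$$
\beta\Bigl(\nu_j,\sum_iw_i\delta_{f(Z_i)}\Bigr)\le2\eta+\operatorname{Lip}(f)\operatorname{Lip}(\Phi^{-1})\,A\sqrt{\Delta\operatorname{tr}\Sigma}.
$$
By (8), its expectation is at most $2\eta+CA\Lambda(\Phi)\sqrt\Delta$. Apply Lemma 4 with $h=f$. Choosing first $\eta$ small and then $C_\varepsilon$ large proves (i).

### E.2. Part (ii)

We use a coarse map that does not depend on $\Delta$, together with two explicit maps at scale $r=\sqrt\Delta$. Constants $C_\eta$ may depend on $\eta$, but not on $N,T,\Delta,J$ or the data.

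**The coarse map.** Choose a box $B=[-b,b]^d$, and divide it into cells $F_k$ with centres $c_k$ and diameter at most $\eta$. Choose concentric cubes
$$
C_k^-\subset\operatorname{int}C_k,\qquad C_k\subset\operatorname{int}F_k .
$$
Make these choices so that each of the conditional Gaussian laws above gives $\bigcup_kC_k^-$ probability at least $1-\eta$. This is possible because the laws are uniformly tight and have uniformly bounded densities. Fix $\gamma>0$ such that the closed $\gamma$-neighbourhood of each $C_k^-$ lies in $C_k$.

As in Step 3 of Lemma 2, there are disjoint cubes $D_k$, outside $\bigcup_lC_l$, on which $|f-h(c_k)|\le C\eta$. Put $\tau=(0,3b,0,\dots,0)$, so that $B+\tau$ is disjoint from $B$. Lemma 1 gives a diffeomorphism $\Gamma$, equal to the identity outside a compact set, such that
$$
\Gamma=\mathrm{id}\text{ on }C_k,\qquad\Gamma(C_k+\tau)=D_k .
$$

**The fine maps.** Write $\langle s\rangle$ for the distance from $s\in\mathbb R$ to $\mathbb Z$, and $z^{(1)}$ for the first coordinate of $z$. Choose:

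- a smooth $1$-periodic function $\chi$ with values in $[0,1]$, equal to $0$ where $\langle s\rangle\le\eta$ and to $1$ where $\langle s\rangle\ge2\eta$;
- an increasing diffeomorphism $\varphi$ of $\mathbb R$ with $\varphi(0)=0$ and $\varphi(s+1)=\varphi(s)+1$, such that $\langle\varphi(s)\rangle\le\eta$ whenever $\langle s\rangle\le\frac12-\eta$.

Let $\Theta$ replace $z^{(1)}$ by $r\varphi(z^{(1)}/r)$ and leave the other coordinates fixed. Both $\Theta$ and $\Theta^{-1}$ move points by at most $r$. Let
$$
\Xi(u)=u+\chi(u^{(1)}/r)\,\tau .
$$
As $\tau^{(1)}=0$, the inverse of $\Xi$ is obtained by changing the sign of $\tau$. Define
$$
\Phi=\Xi^{-1}\circ\Theta\circ\Gamma^{-1}.
$$
The Lipschitz constants of $\Gamma$ and $\Theta^{-1}$ are at most $C_\eta$, and that of $\Xi$ is at most $C_\eta/r$. Also, $\sup_z|\Phi(z)-z|\le C_\eta$. Hence
$$
\Lambda(\Phi)\le C_\eta/\sqrt\Delta,
$$
and (8) gives $\mathbb E\operatorname{tr}\Sigma\le C_\eta$.

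**Action on particles and re-samples.** Take $\Delta$ so small that $r\le\min(1,\gamma/4,\sqrt{Q_{11}}/4)$. Call $z$ *good* if $z\in\bigcup_kC_k^-$ and $\langle z^{(1)}/r\rangle\le\frac12-\eta$. For good $z$ we have $\Phi(z)=\Theta(z)$, so
$$
|\Phi(z)-z|\le r. \tag{9}
$$

Now let $z\in C_k^-$, and suppose that $|u-z|\le\gamma/2$ and $\langle u^{(1)}/r\rangle\ge2\eta$. Then $\Theta^{-1}(\Xi(u))=\Theta^{-1}(u)+\tau$ belongs to $C_k+\tau$. Thus $\Phi^{-1}(u)\in D_k$, and
$$
|f(\Phi^{-1}(u))-h(z)|\le C\eta . \tag{10}
$$

It remains to show that these conditions hold with high probability for $z=Z_I$ and $u=U$. We use the following bound. If $W$ is a real Gaussian with standard deviation $\sigma$, and $E$ is an interval of length $\alpha\le1$, then
$$
\mathbb P(W/r\in E+\mathbb Z)\le\alpha(1+r/\sigma). \tag{11}
$$
Indeed, the sum of a unimodal density over a translate of $\mathbb Z$ is at most one plus its maximum.

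*The selected particle is good.* By (11), each $Z_i$ fails to be good with conditional probability at most $C\eta$. Since $w_i\le\kappa/N$, the same holds for $Z_I$, with a larger constant.

*The sample has spread.* Form $\lfloor N/2\rfloor$ disjoint pairs of particles. Call a pair successful if both points are good and their first coordinates differ by more than $\sqrt{Q_{11}}$. That difference is conditionally Gaussian with variance $2Q_{11}$. The conditional probability of success is thus at least $1-\pi^{-1/2}-C\eta$, which exceeds $1/4$ for small $\eta$.

The pairs are conditionally independent. By Chebyshev's inequality, at least one eighth of them succeed, except with probability $C/N$. By (9), a successful pair contributes at least $Q_{11}/(8\kappa N)$ to $\Sigma_{11}$. Therefore
$$
\mathbb P(\Sigma_{11}<c)\le C/N,
$$
where $c$ does not depend on $\eta$.

*The re-sample avoids the thin slabs.* The last step of (4) adds to $U^{(1)}$ an independent Gaussian with variance $2r^2\Sigma_{11}$. By (11) and the previous bound,
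$$
\mathbb P\bigl(\langle U^{(1)}/r\rangle<2\eta\bigr)\le C\eta+C/N .
$$

*The re-sample is near the selected particle.* By Proposition 1 and Markov's inequality,
$$
\mathbb P(|U-x_I|>\gamma/4)\le\eta+16A^2\Delta\,C_\eta/\gamma^2\le2\eta
$$
once $\Delta$ is small enough in terms of $\eta$. If $Z_I$ is good and $|U-x_I|\le\gamma/4$, then (9) gives $|U-Z_I|\le\gamma/2$.

Combining the four estimates, (10) holds for $(z,u)=(Z_I,U)$ except with probability $C\eta+C/N$. Thus Lemma 4 applies with $\omega=C\eta+C/N$, and the error per observation is at most $C(\eta+N^{-1/2})$. Choosing first $\eta$ small and then $C_\varepsilon$ large proves (ii). ∎

### E.3. Corollary 2

Fix the random numbers. The particles at time $j$ depend only on $y_{0:j-1}$, so the $j$-th factor of $\widehat L(f,\Phi)$ is a probability density in $y_j$. Hence $\widehat L(f,\Phi)$ is a probability density in $y_{0:J}$. Gibbs' inequality gives $\mathcal E_\Lambda\ge0$. All log-ratios involved are bounded in absolute value by $(J+1)\log\kappa$.

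Fix $\varepsilon>0$. Since $T\Delta=T^2/K$, the conditions of Theorem 2 eventually hold. If $K/(T\Lambda^2)\to\infty$, then part (i) eventually applies to every admissible $\Phi$, and averaging over the data gives $|\mathcal E_\Lambda-\mathcal D|\le\varepsilon$. If $K/(T\Lambda^2)\to0$, then the map in part (ii) is eventually admissible, and $\mathcal E_\Lambda\le\varepsilon$. Neither bound depends on $J$. ∎
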